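# Lookahead Is No Substitute for Optimism: When Bayesian Exploration Is PAC-MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the optimal Bayesian policy, computed exactly, learns every MDP efficiently. Kolter and Ng (2009) showed that exploration bonuses decaying like $n^{-p}$ with $p>1/2$ are not PAC-MDP, and attributed the analogous failure of Bayesian exploration to its finite horizon. We prove that no polynomial horizon repairs this failure. Viewing a bonus as the posterior mean of an optimistic prior, we show that when $p>1/2$ the optimal Bayesian policy can stay suboptimal forever, by an inverse polynomial amount, for every planning horizon up to $\exp(\Omega(\sqrt{|S|}))$. At long horizons the cause is a bias created by the agent's own optimal stopping decisions. Conversely, we give an explicit conjugate prior with $p=1/2$, up to a logarithm, whose optimal Bayesian policy is PAC-MDP at every horizon and has square-root regret with polynomial constants in every MDP. Thus the $1/\sqrt n$ threshold for greedy agents also governs exact Bayesian planners.

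## 1. Introduction

An agent in an unknown environment may try an unfamiliar action for two reasons. It may be *optimistic*, and expect the action to pay well now. Or it may *look ahead*, and expect the information to pay later. PAC-MDP algorithms for reinforcement learning (RL) rely on the first reason. The appeal of Bayesian RL is that the second should suffice: an agent that plans far enough over its own beliefs should explore without further encouragement.

Kolter and Ng (2009) connected these approaches. They showed that a greedy agent with a $1/n$ bonus nearly matches the optimal Bayesian policy, and that such a bonus is too small to be PAC-MDP. Their explanation was that a Bayesian agent has no use for information that arrives too late. This suggests lengthening the horizon, and in bandit problems a long horizon does act like a $1/\sqrt n$ bonus. Whether it has the same effect in MDPs matters to every method that approximates the Bayesian policy, since it determines what a perfect approximation would achieve.

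In this paper we show that it does not. We construct MDPs in which the prior is optimistic about every unknown quantity, the horizon is as long as $\exp(\Omega(\sqrt{|S|}))$, and the exact Bayesian policy *never takes the optimal first action*. This happens however strong the initial optimism, provided that it decays polynomially faster than $1/\sqrt n$. We also show that the exponent is sharp.

Section 2 gives the setting and earlier work. Section 3 introduces the priors and states the results. Section 4 proves them, and Section 5 concludes. The lemmas are proved in the appendix.

## 2. Preliminaries

An MDP has finite state and action sets $S$ and $A$, transition probabilities $P$, and known rewards $R(s,a)\in[0,1]$. The available actions may depend on the state. The agent acts in episodes of $H$ steps from a fixed start state and observes every transition, including the last.

A *rule* chooses actions during one episode and may depend on what happens within it. We write $v(\pi)$ for the expected return of a rule $\pi$ in the true MDP, $V^\star$ for its maximum, and $V_h^\star$ for the optimal value function at step $h$. If $\pi_k$ is the rule followed in episode $k$, its suboptimality is
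$$\Delta_k=V^\star-v(\pi_k).$$

### 2.1. Bayesian Reinforcement Learning

Some state-action pairs may be *known* to the agent. Each *unknown* pair has an independent Dirichlet prior on a given set of successors. This set contains the true successors and may be all of $S$. Section 3 adds an optimistic component to the prior.

The agent discounts successive episodes by $\gamma=1-1/L$. Equivalently, it plans for an independent geometric lifetime of mean $L$ episodes. We call $L\ge1$ the *planning horizon*. Let $b_k$ be the belief before episode $k$, and let $v_k(\pi)$ be the expected return of $\pi$ under $b_k$. The optimal Bayesian value satisfies
$$V(b_k)=\max_\pi\big\{v_k(\pi)+\gamma\,E[V(b_{k+1})\mid b_k,\pi]\big\}.$$
An *optimal Bayesian policy* attains this maximum after every history, with arbitrary deterministic tie-breaking. The case $L=1$ is the $H$-step Bayesian policy of Kolter and Ng, run episode by episode. We ignore the cost of computation throughout.

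At a fixed discount, Bayesian agents can settle on the wrong action (Rothschild, 1974). In Gaussian bandits, patience helps: the Gittins index approaches an upper confidence bound (Russo, 2021). Its finite-horizon version has near-optimal frequentist regret, as does the Bayesian policy for two arms (Lattimore, 2016). Komiyama (2022) shows a frequentist failure of the Bayesian policy for a different objective, best-arm identification. For MDPs, near-Bayesian guarantees (Kolter & Ng, 2009; Araya-López et al., 2012) take the Bayesian policy as their benchmark. Our subject is the benchmark itself.

### 2.2. PAC-MDP Reinforcement Learning

An algorithm is PAC-MDP if, in every MDP and with probability $1-\delta$, it has $\Delta_k\le\epsilon$ in all but polynomially many episodes (Kakade, 2003). One way to achieve this is a bonus of order $1/\sqrt n$ (Strehl & Littman, 2008). Another is to add a fictitious high-reward outcome to the model (Brafman & Tennenholtz, 2002; Szita & Lőrincz, 2008; Tiapkin et al., 2022). Our priors use the second idea.

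The closest precedent for our lower bound is due to Hamidi and Bayati (2020). They combine many slightly biased estimates to mislead linear Thompson sampling for exponentially long. The downward bias of adaptively collected data was studied by Nie et al. (2018). We use both ideas. The additional difficulty is that our agent has no explicit decision rule, anticipates its own learning, and can buy data at almost no cost.

## 3. A Family of Priors and Theoretical Results

We first express a bonus as a belief. The agent believes that each visit to an unknown pair may produce a nonnegative *windfall*, drawn from an unknown law with mean $\phi(s,a)$. These laws are independent across pairs and independent of the transitions. A windfall belongs to the next state, so it is seen at once and collected on the following step, if the episode has one. The true MDP never produces windfalls. We assume that the prior gives positive probability to any finite run of empty visits.

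A conjugate example has levels $j=0,1,\dots$. On each visit, level $j$ is seen to occur a $\mathrm{Poisson}(q_j)$ number of times, and each occurrence pays $y_j$. The rates $q_j$ are independent exponentials with means $1/m_j$. After $n$ visits with $X_j$ occurrences, $q_j$ is Gamma with shape $1+X_j$ and rate $m_j+n$. After $n$ empty visits, the posterior mean of $\phi$ is therefore
$$f(n)=\sum_j\frac{y_j}{m_j+n}.$$
A single level gives $\beta/(1+n)$, the bonus of Kolter and Ng. For $1/2\le p<1$, define the prior $\mathcal W(\beta,p)$ by
$$m_j=4^j,\qquad y_j=\beta(j+1)4^{j(1-p)},\qquad\text{so that}\qquad f(n)=\Theta_p\!\left(\frac{\beta\log(n+2)}{(n+1)^p}\right).$$

Let $\bar\alpha$ be the largest total Dirichlet mass of a pair. Let $\underline\alpha\in(0,1]$ be a lower bound on the Dirichlet parameters.

**Theorem 1.** *Use the windfall prior $\mathcal W(\beta,1/2)$ with*
$$\beta\ge CH\sqrt{\bar\alpha+H+\log(|S||A|H/\delta)},$$
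*where $C$ is an absolute constant. The following hold for every $L$, every optimal Bayesian policy, and every true MDP.*

*(a) For each $\epsilon\in(0,1)$, with probability at least $1-\delta$, we have $\Delta_k\le\epsilon$ in all but $\mathrm{poly}(|S|,|A|,H,\beta,L,1/\epsilon)$ episodes.*

*(b) For each $K$, with probability at least $1-\delta$,*
$$\sum_{k\le K}\Delta_k\le\mathrm{poly}(|S|,|A|,H,\beta)\,\big(\sqrt K+\sqrt L\big)\log^4(3KL/\underline\alpha).$$

The prior does not depend on $\epsilon$, $K$ or $L$. Taking $K=L$ shows that the agent learns efficiently within the lifetime for which it plans.

Our main result is the converse, which does not require conjugacy. Call a windfall prior *$(\beta,p)$-light* if, for every $n$, the posterior after $n$ empty visits satisfies
$$E\,e^{\phi/F(n)}\le2,\qquad F(n)=\frac{\beta}{(1+n)^p}.\tag{1}$$
Any conjugate prior with $f\le F/2$ is light. Indeed, $\phi/F(n)$ is then a sum of independent exponentials whose means $a_j$ total at most $1/2$, and $\prod_j(1-a_j)^{-1}\le2$. The prior with no windfalls is also light.

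**Theorem 2.** *There are absolute constants $c_0,d_0>0$, and for each $p\in(1/2,1]$ a constant $C_p$, with the following property. Fix a $(\beta,p)$-light prior with $\beta\ge1$, an integer $d\ge d_0$, and any horizon*
$$L\le\exp(c_0\sqrt d).$$
*Put $\epsilon=(\beta d)^{-C_p}$. There is a problem with $6d+4$ states, three actions, $H=4$, and uniform priors on its unknown transitions, such that for every optimal Bayesian policy some true MDP satisfies the following.*

*(a) With probability at least $0.1$, we have $\Delta_k>\epsilon$ for all but finitely many $k$.*

*(b) If $L\ge(\beta d)^{C_p}$, then with probability at least $0.9$ we have $\Delta_k>\epsilon$ for every $k$.*

Without windfalls, such failures are easy to arrange. An action whose value averages $d$ uniform parameters is almost certainly worth about $1/2$, so it will not be tried against a known reward of $3/4$. Optimism removes examples of this kind. Theorem 2 shows that the agent can nevertheless produce an equally confident error from its own data.

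**Corollary 3.** *Consider the priors $\mathcal W(\beta,p)$, with $1/2\le p<1$ and uniform Dirichlet components. Allow $\beta$ to be polynomial in $|S|,|A|,H,1/\delta$. Allow $L$ to be polynomial in these quantities and $1/\epsilon$. Then $\beta$ and $L$ can be chosen to make the optimal Bayesian policy PAC-MDP if and only if $p=1/2$.*

*Proof.* Theorem 1 handles $p=1/2$. If $p>p'>1/2$, the prior is $(O(1+\beta),p')$-light. The $\epsilon$ of Theorem 2 is then inverse polynomial in $d$, so every permitted $L$ is below $\exp(c_0\sqrt d)$ for large $d$. Take $\delta<0.1$. □

As in Theorem 2 of Kolter and Ng, the strength $\beta$ is fixed before the accuracy, and the hard problem contains known pairs. The first restriction matters, since optimism tuned to $\epsilon$ already suffices for a greedy agent (Szita & Lőrincz, 2008).

## 4. Proofs of the Main Results

We begin with the intuition. In Theorem 1 the posterior mean is optimistic, so a greedy agent would do well. What must be bounded is the reward that a Bayesian agent gives up to obtain information.

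In Theorem 2 the agent tests many coins separately, and abandons each once it is convincingly bad. A coin that looks worse than it is gets abandoned sooner, so the estimates are slightly low. The bias is harmless for any one coin. However, the optimal action averages $d$ coins, and averaging reduces the uncertainty without reducing the bias. The agent becomes certain, up to probability $\exp(-\Omega(d/\log L))$, that this action is bad. When $\log L\ll\sqrt d$, that doubt is too small to be worth resolving. A second group of coins, which look profitable by chance, keeps the agent away from the optimal action while the bias forms.

### 4.1. Proof of Theorem 1

In this proof and its lemmas, $\lesssim$ hides a factor polynomial in $|S|,|A|,H,\beta$. Note that $f(0)=4\beta$, and that $\bar\alpha$ and $\log(1/\delta)$ are at most $\beta^2$.

Let $n_k(s,a)$ be the visit count before episode $k$. Set $f_k(s,a)=f(n_k(s,a))$ on unknown pairs and $f_k(s,a)=0$ on known pairs. Define
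$$u_k=E\Big[\sum_{h=1}^Hf_k(s_h,a_h)\Big],\qquad c_k=\max_\pi v_k(\pi)-v_k(\pi_k),$$
where the expectation is over one episode of $\pi_k$ in the true MDP. Thus $c_k$ is the price the agent believes it is paying for information.

The first lemma gives optimism and accuracy. We write $\mathrm{TV}$ for total variation distance.

**Lemma 4.** *With probability at least $1-\delta/2$, the following hold for all $k$.*

1. *$\max_\pi v_k(\pi)\ge V^\star$.*
2. *If $Q_M$ and $Q$ are the laws of an episode of $\pi_k$ in a model $M$ and in the true MDP, then $E_{M\sim b_k}\mathrm{TV}(Q_M,Q)\le|S|u_k$.*
3. *$v_k(\pi_k)\le v(\pi_k)+6\beta H^2|S|u_k$.*

The next two bound the price, first in one episode and then in total.

**Lemma 5.** *On the event of Lemma 4, $c_k\lesssim L\sqrt{u_k}$ for all $k$.*

**Lemma 6.** *For each $K$, with probability at least $1-\delta/4$ in the true MDP,*
$$\sum_{k\le K}c_k\lesssim\sqrt L\log^4(3KL/\underline\alpha).$$

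*Proof. (of Theorem 1)* Lemma 4 gives
$$\Delta_k\le c_k+6\beta H^2|S|u_k.\tag{2}$$
For $Y\in[0,1]$ we have $Ee^{-Y}\le e^{-EY/2}$. By Ville's inequality, any adapted sequence $Y_k\in[0,1]$ therefore satisfies, with probability at least $1-\delta/4$,
$$\sum_{k\le K}E[Y_k\mid\text{past}]\le2\sum_{k\le K}Y_k+2\log(4/\delta)\quad\text{for all }K.\tag{3}$$

For (a), equation (2) and Lemma 5 show that $\Delta_k>\epsilon$ implies $u_k\ge x$, for some $x>0$ with $1/x\lesssim L^2/\epsilon^2$. Choose a polynomially large $n_0$ with $f(n_0)\le x/(2H)$. Let $Y_k$ indicate that episode $k$ visits an unknown pair with $n_k(s,a)<n_0$. Then $\sum_kY_k\le|S||A|n_0$, while $u_k\ge x$ implies $E[Y_k\mid\text{past}]\ge x/(8\beta H)$. Now apply (3).

For (b), the $i$th episode that visits a given pair starts with count at least $i-1$. Hence
$$\sum_{k\le K}\sum_hf_k(s_h,a_h)\le H|S||A|\sum_{i<K}f(i)\lesssim\sqrt K\log(K+2).$$
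Applying (3) with $Y_k=\sum_hf_k(s_h,a_h)/(4\beta H)$ gives the same bound for $\sum_{k\le K}u_k$. Combine this with (2) and Lemma 6. □

### 4.2. Proof of Theorem 2

Throughout, $c_0$ is sufficiently small and $d$ is sufficiently large. Set
$$r=\big\lceil(\beta d^4)^{1/(2p-1)}\big\rceil.$$
Then $r\ge\beta d^4$, and since $\beta r^{-2p}\le1/(d^4r)$,
$$F(n)\le\frac1{d^4r}\Big(1+\frac{r^2}{n+1}\Big).\tag{4}$$
The main case is $L\ge r^{10^4}$, which we assume until the last step of the proof. Define
$$\ell=\log L,\quad\iota=\frac{\ell}{1000},\quad\kappa=L^{-2},\quad w=r^{-6},\quad\lambda=\frac1{3(r+1)},\quad t=\lambda+\frac{20}{r\sqrt d}.$$
Thus $\iota\ge10\log r$ and $\ell\le c_0\sqrt d$.

**The domain.** There are $2d$ coins. The first $d$ are *main* coins and the others are *decoys*.

| State | Action | Reward | Next state |
|---|---|---|---|
| start | browse | $0$ | offer$_i$, with $i$ uniform among all $2d$ coins |
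| start | pool | $wt$ | lottery |
| offer$_i$ | bet | $0$ | coin$_i$ |
| offer$_i$ | watch | $1/3-\kappa$ | delay$_i$ |
| offer$_i$ | pass | $1/3$ | sink |
| lottery | single action | $(1-w)/3$ | each main coin$_i$ with probability $w/d$, otherwise sink |
| delay$_i$ | single action | $0$ | coin$_i$ |
| coin$_i$ | single action | $0$ | heads with probability $\theta_i$, otherwise sink |
| heads | single action | $1$ | sink |
| sink | single action | $0$ | sink |

Only the coin pairs are unknown, and each $\theta_i$ has a uniform prior. A watched coin is flipped at step 4, so its outcome is seen but not paid. Put
$$g_i=\theta_i-\tfrac13+\phi_i,\qquad\bar g=\frac1d\sum_{i\le d}g_i.$$
We measure returns relative to $1/3$. Betting then earns $g_i$ in expectation, watching earns $-\kappa$, passing earns $0$, and pooling earns $w(t+\bar g)$.

We use the following published bound.

**Lemma 7.** *(Marchal & Arbel, 2017) If $\theta\sim\mathrm{Beta}(a,b)$, then $Ee^{z(\theta-E\theta)}\le\exp\big(z^2/(8(a+b+1))\big)$ for all real $z$.*

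Consequently, if the coins in a set $J$ have been flipped $n_i$ times, the belief $b$ satisfies, for $y>0$,
$$b\Big(\sum_{J}(\theta_i-E_b\theta_i)\ge y\Big)\le\exp\Big(-\frac{2y^2}{\sum_J1/(n_i+2)}\Big).\tag{5}$$
Similarly, (1) and convexity of the exponential give
$$b\Big(\sum_J\phi_i\ge y\Big)\le2\exp\Big(-\frac{y}{\sum_JF(n_i)}\Big).\tag{6}$$

Say that a belief $b$ *rejects the pool* if some set $J$ of coins, possibly empty, satisfies
$$b\Big(w(t+\bar g)+2\kappa>\frac1{2d}\sum_{i\in J}g_i\Big)\le L^{-10}.\tag{7}$$
The next lemma contains everything we need to know about the Bayesian policy.

**Lemma 8.** *At a belief that is reached without windfalls and rejects the pool, every optimal Bayesian policy browses. When it is then offered coin $i$, it flips the coin (by betting or watching) if $E_b(\theta_i-1/3)^+\ge L^{-1/3}$, and it passes if $b(g_i>-2\kappa)\le L^{-10}$.*

**The true MDP.** Lemma 8 determines the stopping times only up to constant factors. To extract a bias from so little information, we draw the truth at random.

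Write the true parameters as $\theta_i^\ast=1/3-x_i$. Decoys have $x_i=0$. Main coins have $\theta_i^\ast=\frac13e^{-\xi_i/r}$, where the $\xi_i$ are independent standard exponentials. Call this distribution $\nu$. Under it, each main coin has density proportional to $\theta^{r-1}$ on $[0,1/3]$, with
$$Ex_i=\lambda,\qquad Ex_i^2\le\frac2{9r^2}.$$
If $\xi_i\in[d^{-2},2\log d]$, then $\xi_i/(6r)\le x_i\le\xi_i/(3r)$.

We compare the agent with an observer who sees the same history but uses the prior $\nu$.

**Lemma 9.** *Suppose a main coin has $\xi_i\in[d^{-2},2\log d]$ and has shown $X$ heads in $n$ flips, where $|X-n\theta_i^\ast|\le\sqrt{n\iota}$ and $nx_i^2\ge16\iota$. Then*
$$E_b\theta_i\le E_\nu[\theta_i^\ast\mid\mathrm{history}]-\frac r{2(n+2)}.$$

*Proof. (of Theorem 2)* Fix an optimal Bayesian policy. Draw in advance the true parameters, an infinite sequence of flips for each coin, and the coin to be offered in each episode if the agent browses. Let $X_i(n)$ count the heads among the first $n$ flips of coin $i$.

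**Step 1: a good event.** There is an absolute $p_0>0$ such that
$$\Pr\big(\mathrm{Bin}(n,1/3)\ge n/3+\sqrt n/3\big)\ge p_0\quad\text{for all }n\ge0,$$
because these probabilities are positive and have a positive limit. With probability at least $0.9$, all of the following hold.

- **(E1)** Every $\xi_i$ lies in $[d^{-2},2\log d]$, and at least $d/3$ of them are at least $1$.
- **(E2)** $|X_i(n)-n\theta_i^\ast|\le\sqrt{n\iota}$ for every coin and every $n\le r^5$.
- **(E3)** Every coin is scheduled at least $r^4$ times in the first $r^5$ episodes.
- **(E4)** For each $k\le r^5$, at least $p_0d/2$ decoys have $X_i(n)\ge n/3+\sqrt n/3$, where $n$ is the number of times that decoy is scheduled before episode $k$.
- **(E5)** The sum $\sum_ix_i$, and its conditional expectation under $\nu$ before every episode, lie within $10\sqrt d/r$ of $d\lambda$.

Indeed, Chernoff and union bounds show that (E1)–(E4) fail with probability $o(1)$ as $d\to\infty$. For (E2) the failure probability is at most $4dr^5e^{-2\iota}$. For (E4), condition on the schedule to obtain $r^5e^{-p_0d/8}$, and use $r^5\le L\le e^{\sqrt d}$. The quantities in (E5) form a martingale with terminal variance at most $2d/(9r^2)$. By Doob's inequality, (E5) fails with probability at most $1/450$.

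We work on this event and prove by induction that every $b_k$ rejects the pool.

**Step 2: which coins are flipped.** Consider a belief that rejects the pool and an offered coin with count $n\le r^5$. We claim:

- **(R1)** If $nx_i^2\le16\iota$, the coin is flipped.
- **(R2)** If $nx_i^2\ge1000\ell$, the coin is passed.

Claim (R1) is immediate for $n=0$. Otherwise let $\hat\theta=X_i(n)/n$. The posterior density at $\theta\in[1/3,2/3]$ is at least
$$e^{-n\,\mathrm{KL}(\hat\theta\|\theta)}\ge e^{-5n(\theta-\hat\theta)^2},$$
where we used $\mathrm{KL}(\hat\theta\|\theta)\le(\hat\theta-\theta)^2/(\theta(1-\theta))$. Put $u=1/(6\sqrt{n+1})$. On $[1/3+u,1/3+2u]$, event (E2) gives
$$n(\theta-\hat\theta)^2\le3(4nu^2+nx_i^2+\iota)\le\tfrac13+51\iota.$$
Hence $E_b(\theta_i-1/3)^+\ge u^2e^{-255\iota-2}\ge L^{-1/3}$, and Lemma 8 applies.

In (R2) the coin is a main coin, and (E2) gives $E_b\theta_i\le1/3-7x_i/8$. By (4) and (E1),
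$$F(n)\le\frac{1+\log^2d}{d^4r}\le\frac{x_i}{4d}.$$
Equations (5) and (6), with deviations $x_i/8$ and $x_i/4$, now give
$$b(g_i>-x_i/2)\le e^{-nx_i^2/32}+2e^{-d}\le L^{-10}.$$
Since $x_i/2\ge2\kappa$, Lemma 8 applies again.

Under the induction hypothesis, the agent has browsed in every episode before $k$. By (R2), the count of each main coin therefore satisfies
$$n_i\le1000\ell/x_i^2+1\le r^4.\tag{8}$$

**Step 3: episodes $k\le r^5$.** By (R1), each decoy has been flipped every time it was scheduled. Each decoy counted in (E4) has
$$E_b\theta_i-\frac13\ge\frac{\sqrt{n_i}+1}{3(n_i+2)}\ge\frac1{5\sqrt{n_i+2}}.$$
The numbers $n_i+2$ occupy at most $\ell$ dyadic ranges. So some range $[m,2m)$, with $m\le2r^5$, contains a set $J$ of these decoys of size
$$|J|\ge\frac{p_0d}{2\ell}\ge1100\ell.$$
By (5) and $\phi_i\ge0$, except with posterior probability $e^{-|J|/100}\le L^{-11}$,
$$\frac1{2d}\sum_Jg_i\ge\frac{|J|}{20d\sqrt{2m}}\ge r^{-3}.$$
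By (6), the average of $\phi_i$ over the main coins is at most $r^2$, except with posterior probability $2e^{-r}$. When this holds,
$$w(t+\bar g)+2\kappa\le w(1+r^2)+2\kappa<r^{-3}.$$
Thus $b_k$ satisfies (7).

**Step 4: episodes $k>r^5$.** By (E3) and (R1), every main coin has $n_ix_i^2\ge16\iota$. Otherwise it would have been flipped at least $r^4$ times, whereas $r^4x_i^2>16\iota$. By (8) and (E2), Lemma 9 therefore applies to every main coin.

Let $T=\sum_{i\le d}1/(n_i+2)$. At least $d/3$ main coins have $x_i\ge1/(6r)$, so (8) gives
$$r^2T\ge\frac d{120000\,\ell}\ge\max\{248\sqrt d,\ 88\ell\}.\tag{9}$$
This is where the restriction $\ell\le c_0\sqrt d$ is essential. Sum Lemma 9 over the main coins, and use (E5) together with $2\kappa d/w\le\sqrt d/r$. This gives
$$\sum_{i\le d}\Big(E_b\theta_i-\frac13\Big)+dt+\frac{2\kappa d}w\le\frac{31\sqrt d}r-\frac{rT}2\le-\frac{3rT}8.$$
So $w(t+\bar g)+2\kappa>0$ requires one of two events.

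- The sum $\sum_{i\le d}\theta_i$ exceeds its mean by $rT/4$. By (5) and (9), this has posterior probability at most $e^{-r^2T/8}\le L^{-11}$.
- The sum $\sum_{i\le d}\phi_i$ exceeds $rT/8$. By (4), $\sum_{i\le d}F(n_i)\le(d+2r^2T)/(d^4r)\le3rT/d^3$. By (6), this event has posterior probability at most $2e^{-d^3/24}$.

Thus (7) holds with $J=\emptyset$, which completes the induction.

**Step 5: the loss.** The agent never pools. In the true MDP every $g_i\le0$, so browsing earns at most $0$. By (E5), pooling earns
$$w\Big(t-\frac1d\sum_ix_i\Big)\ge\frac{10w}{r\sqrt d}>r^{-8}.$$
The good event has probability at least $0.9$ on average over $\nu$. Hence it has probability at least $0.9$ for some fixed true MDP.

**Step 6: short horizons.** Suppose now that $L<r^{10^4}$. Here we adapt the two-armed example of Kolter and Ng. Keep a single coin, remove the watch and pool actions, and pad with unreachable states. Set
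$$n=\big\lceil(16\beta r^{20000})^{2/(2p-1)}\big\rceil,\qquad\theta^\ast=\frac13+\frac1n.$$
By the central limit theorem, $X(n)\le n/3-\sqrt n/3$ with probability at least $0.1$.

Suppose this happens and the agent reaches count $n$. Then $E_b\theta-1/3\le-1/(4\sqrt n)$. A further $j$ flips raise this posterior mean by at most $j/n$, and $E_b\phi\le F(n)$ by (1). Every policy that bets now therefore has value at most
$$-\frac1{4\sqrt n}+\sum_{j\ge0}\gamma^j\Big(\frac jn+F(n)\Big)\le-\frac1{4\sqrt n}+\frac{L^2}n+LF(n)<0.$$
Passing forever has value $0$. So the agent bets at most $n$ times, and $\Delta_k=1/n$ in all other episodes.

Finally, choose $C_p$ so that $(\beta d)^{C_p}$ exceeds both $n$ and $r^{10^4}$. □

## 5. Conclusion

For a conjugate family of priors that realizes polynomially decaying bonuses, we have determined when exact Bayesian exploration is PAC-MDP. Optimism decaying like $1/\sqrt n$, up to a logarithm, suffices at every horizon. Any faster polynomial decay fails at every horizon up to $\exp(\Omega(\sqrt{|S|}))$. The failure belongs to the optimal policy itself, so a more accurate planner cannot remove it.

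Several questions remain. We do not know whether $\sqrt{|S|}$ is the right exponent, or whether Theorem 2 extends to problems in which every pair is unknown and carries windfalls. We have not optimized the polynomials in Theorem 1, and it would be useful to know whether their dependence on $L$ can be made logarithmic.

## References

Araya-López, M., Thomas, V., & Buffet, O. (2012). Near-optimal BRL using optimistic local transitions. *International Conference on Machine Learning*.

Brafman, R. I., & Tennenholtz, M. (2002). R-MAX – a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, *3*, 213–231.

Hamidi, N., & Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Kakade, S. M. (2003). *On the sample complexity of reinforcement learning*. Doctoral dissertation, University College London.

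Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, *4*, 309–318.

Kolter, J. Z., & Ng, A. Y. (2009). Near-Bayesian exploration in polynomial time. *International Conference on Machine Learning*.

Komiyama, J. (2022). Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.

Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Conference on Learning Theory*.

Marchal, O., & Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, *22*.

Nie, X., Tian, X., Taylor, J., & Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *International Conference on Artificial Intelligence and Statistics*.

Osband, I., Russo, D., & Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *Neural Information Processing Systems*.

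Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory*, *9*, 185–202.

Russo, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Operations Research*, *69*.

Strehl, A. L., & Littman, M. L. (2008). An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, *74*.

Szita, I., & Lőrincz, A. (2008). The many faces of optimism (extended version). arXiv:0810.3451.

Tiapkin, D., et al. (2022). From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. *International Conference on Machine Learning*.

## A. Technical Proofs

### A.1. Proof of Lemma 4

Use as test functions the indicators of states and the functions $V_h^\star/H$. Put $\iota_n=\log(8|S||A|(|S|+H)n^2/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the following holds for every pair, test function and $n\ge1$: the average over the first $n$ transitions is within $\sqrt{\iota_n/n}$ of its true mean.

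Suppose a pair has $n$ observations, of which all but the last $H$ or fewer come from the true MDP. If $n\ge1$, the posterior mean of any test function has error at most
$$\min\Big\{1,\ \sqrt{\frac{\iota_n}n}+\frac{\bar\alpha+H}n\Big\}\le\frac{f(n)}H,\tag{10}$$
by the choice of $\beta$. The bound $f(n)/H$ also holds for $n=0$.

For part 1, evaluate the true optimal Markov policy under $b_k$, updating the belief within the episode. At an unknown pair with current count $n$ and step $h<H$, the expected windfall is at least $f(n)$. By (10), the posterior expectation of $V^\star_{h+1}$ falls short of its true expectation by at most $f(n)$. There is no shortfall at known pairs or at step $H$. So the reward, expected windfall and expected next value together are at least $V_h^\star(s_h)$. Summing over $h$ proves the claim.

For part 2, the one-step distance at an unknown pair is at most $\frac12\|P_M-P\|_1+\sum_jq_j$. Each entry of $P_M$ has posterior variance at most $1/(4(n+1))$. By (10), the expected distance is at most
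$$\frac{|S|}2\Big(\frac{f(n)}H+\frac1{2\sqrt{n+1}}\Big)+\frac{f(n)}\beta\le|S|f(n).$$
Couple the two episodes until their first disagreement, and sum these bounds along the true episode.

For part 3, note that under $b_k$ the event that a pair is visited at least once is independent of that pair's own windfall law. The expected total windfall is therefore at most $H\sum_{s,a}f_k(s,a)\Pr((s,a)\text{ is visited})$. It follows that $v_k(\pi_k)$ is at most the expectation under $b_k$ of
$$\sum_h\big(R(s_h,a_h)+Hf_k(s_h,a_h)\big).$$
This quantity lies in $[0,5\beta H^2]$, and its true expectation is $v(\pi_k)+Hu_k$. Part 2 bounds the difference between the two expectations by $5\beta H^2|S|u_k$. □

### A.2. Proof of Lemma 5

The agent can always discard an episode's observations. Hence $E[V(b_{k+1})\mid b_k]\ge V(b_k)$, and also $V(b_k)\ge\max_\pi v_k(\pi)+\gamma V(b_k)$. Comparing with Bellman's equation gives
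$$c_k\le E[V(b_{k+1})\mid b_k]-V(b_k),\tag{11}$$
where the expectation is under the agent's belief.

Draw $M\sim b_k$. Under $\mathbb P_1$, generate the episode from $M$. Under $\mathbb P_2$, generate it independently from the true MDP. Lemma 4 gives $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le|S|u_k$.

Let $Z$ be the value in $M$ of the agent's continuation policy after this episode. Then $E_1Z=E[V(b_{k+1})\mid b_k]$. Under $\mathbb P_2$ the continuation policy is independent of $M$, so $E_2Z\le V(b_k)$. Finally, $0\le Z\le LH(1+\sum_{s,a}\phi(s,a))$, so $E_1Z^2\lesssim L^2$. By Cauchy–Schwarz,
$$c_k\le\int Z\,d(\mathbb P_1-\mathbb P_2)^+\le\sqrt{E_1Z^2\cdot|S|u_k}\lesssim L\sqrt{u_k}.\qquad\square$$

### A.3. Proof of Lemma 6

Let $V^\star(M)$ be the optimal one-episode value of a model $M$. We first show that every belief $b$ reached without windfalls satisfies
$$L\,E_bV^\star(M)-V(b)\le W,\qquad\text{for a fixed }W\lesssim\sqrt L\log^2(L+2).\tag{12}$$

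We adapt the posterior sampling argument of Osband et al. (2013). Starting from $b$, in each episode $k\le N$ draw $M_k$ from the current posterior and follow its optimal policy. Given the history, $M_k$ and $M$ have the same law. The expected regret of the episode is therefore the expected difference between this policy's values in $M_k$ and in $M$. Expanding that difference along the episode bounds it by $H\sum_zE[I_k(z)e_k(z)]$. Here $z$ ranges over unknown pairs, $I_k(z)$ indicates a visit to $z$, and
$$e_k(z)=|\phi_{M_k}(z)-\phi_M(z)|+B_k\|P_{M_k}(z)-P_M(z)\|_1,\qquad B_k=H\Big(1+\sum_{z'}\phi_{M_k}(z')\Big).$$

Fix $z$, let $n$ be its current count, and put $i_k=1+\sum_{k'<k}I_{k'}(z)$. Then $i_k\le\min\{n+1,N\}$. The posterior variance of $q_j$ equals its posterior mean divided by $4^j+n$, and $E_bq_j\le4^{-j}$. Hence
$$E\big[i_k(\phi_{M_k}-\phi_M)^2\big]\le2\beta^2\sum_j(j+1)^2\min\{1,N4^{-j}\}\lesssim\log^3(N+2).$$
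Given the history, $E\|P_{M_k}-P_M\|_1^2\le2|S|/(n+1)$, and $B_k$ is independent of both transition vectors. Since $EB_k^2\lesssim1$, we obtain $E[i_ke_k^2]\lesssim\log^3(N+2)$. By Cauchy–Schwarz,
$$\sum_{k\le N}E[I_ke_k]\le\Big(E\sum_k\frac{I_k}{i_k}\Big)^{1/2}\Big(\sum_kE[i_ke_k^2]\Big)^{1/2}\lesssim\sqrt N\log^2(N+2).$$
Averaging over a geometric $N$ of mean $L$ proves (12), since $V(b)$ is at least the value of posterior sampling.

Now return to the Bayesian policy. Set $c_k'=c_k$ if no windfall has occurred before episode $k$, and $c_k'=0$ otherwise. Telescope (11), and use $V(b)\le LE_bV^\star(M)$ together with (12). Under the agent's belief, after every history,
$$E\Big[\sum_{j\ge k}c_j'\ \Big|\ \text{history before episode }k\Big]\le W.$$
We next use the moment argument of Khas'minskii (1959). With $Z=\sum_{k\le K}c_k'$, repeated conditioning gives
$$EZ^m\le m!\,E\sum_{k_1\le\dots\le k_m}c_{k_1}'\cdots c_{k_m}'\le m!\,W^m.$$
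Hence $Ee^{Z/(2W)}\le2$ under the prior.

It remains to change measure. Consider a pair with Dirichlet parameters $\alpha_i$ of total $\alpha_0$, and a sequence of $n$ transitions with counts $X_i$. In terms of rising factorials, its prior probability is
$$\frac{\prod_i(\alpha_i)_{X_i}}{(\alpha_0)_n}\ge\Big(\frac{\underline\alpha}{n+1}\Big)^{|S|}(n+1)^{-\bar\alpha}\,\frac{\prod_iX_i!}{n!}.$$
The last fraction is at least the true probability of the sequence, because multinomial probabilities are at most one. The prior probability of $n$ empty visits is $\prod_j(1+n4^{-j})^{-1}=e^{-O(\log^2(n+2))}$.

Thus the true probability of any $K$-episode history is at most $e^D$ times its prior probability, where $D\lesssim\log^2(3K/\underline\alpha)$. Markov's inequality shows that
$$Z\le2W\big(D+\log(8/\delta)\big)$$
with true probability at least $1-\delta/4$. In the true MDP, $c_k'=c_k$. □

### A.4. Proof of Lemma 8

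Put $\eta=L^{-4}$. By Cauchy–Schwarz, a variable $Y$ with $E_bY^2\le L^2$ and $b(Y>0)\le L^{-10}$ has $E_bY^+\le\eta$. The variables to which we apply this have second moment $O(\beta^2)\le L^2$, by (1). In particular, it applies to
$$Y=w(t+\bar g)+2\kappa-\frac1{2d}\sum_Jg_i.$$

*Removing the pool.* Given any policy $\sigma$, construct a policy $\sigma'$ that simulates it. Whenever $\sigma$ pools, $\sigma'$ browses, bets if the offered coin is in $J$, and watches otherwise. If the coin is a main coin, $\sigma'$ reports its outcome to $\sigma$ with probability $2w$. In all other cases it reports that the lottery went to the sink.

In every model, the simulated observations have the correct law, and each replacement gains at least $\kappa-Y^+$ in expectation. Therefore
$$\text{value}(\sigma')\ge\text{value}(\sigma)+\kappa\,E[\text{number of pools in the lifetime}]-L\eta.$$
Since $\kappa>L\eta$, pooling now is not optimal. The same construction, started at an offer state, shows that the optimal action there is $L\eta$-optimal for the problem in which pooling is forbidden.

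In that problem the offers do not depend on the agent's actions, the coins are independent, and their rewards add. Its value is thus a sum of one-coin values, and the current action affects only the term for the offered coin $i$. It suffices to compare actions in this one-coin problem.

*When the agent flips.* Let $N$ be the number of later offers of coin $i$ during the lifetime. It is geometric and independent of the flips, with $\Pr(N=j)\le2d/L$ for every $j$. Hence $E(N+1)^{-1/2}\le3\sqrt{2d/L}$. Let $\mu_j$ be the posterior mean of $g_i$ after $j$ further flips.

If the agent passes now, it has seen at most $j-1$ further flips at the $j$th later offer. Its value is then at most $E\sum_{j=0}^{N-1}\mu_j^+$. Alternatively, it can flip at every offer, starting now, and bet exactly when the posterior mean is positive. This earns at least $E\sum_{j=0}^N\mu_j^+-\kappa L$.

The advantage of flipping is therefore at least $E\mu_N^+-\kappa L$. After $N$ further flips, the posterior standard deviation of $\theta_i$ is at most $(N+1)^{-1/2}$. Since $\phi_i\ge0$, the advantage is at least
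$$E_b(\theta_i-1/3)^+-3\sqrt{2d/L}-\kappa L.$$
This exceeds $L\eta$ when the first term is at least $L^{-1/3}$.

*When the agent passes.* If $b(g_i>-2\kappa)\le L^{-10}$, then $E_b(g_i+2\kappa)^+\le\eta$. So $E_bg_i\le-\kappa$ and $E_bg_i^+\le\eta$. Betting or watching now has one-coin value at most $-\kappa+L\eta<-L\eta$, whereas passing forever has value $0$. □

### A.5. Proof of Lemma 9

The agent's actions depend only on the history. The observer's posterior density for the coin is therefore
$$\psi(\theta)\propto\theta^{X+r-1}(1-\theta)^{n-X},\qquad0\le\theta\le1/3.$$
Let $\mu$ be its mean. Integrating the identity
$$\big(\theta(1-\theta)\psi\big)'=\big(X+r-(n+r+1)\theta\big)\psi$$
over $[0,1/3]$ gives $\frac29\psi(1/3)=X+r-(n+r+1)\mu$. Rearranging,
$$E_b\theta_i=\frac{X+1}{n+2}=\mu-\frac{(r-1)(1-\mu)-\frac29\psi(1/3)}{n+2}.$$
Since $\mu\le1/3$ and $r\ge6$, it suffices to show that $\psi(1/3)\le1$.

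The hypotheses give $|\hat\theta-\theta_i^\ast|\le x_i/4$ for $\hat\theta=X/n$, and $\theta_i^\ast\in[1/4,1/3]$. By Pinsker's inequality and the upper bound on KL used in Step 2,
$$n\big(\mathrm{KL}(\hat\theta\|1/3)-\mathrm{KL}(\hat\theta\|\theta_i^\ast)\big)\ge n\big(2(3x_i/4)^2-6(x_i/4)^2\big)\ge12\iota.$$
Also $(3\theta_i^\ast)^{r-1}\ge e^{-\xi_i}\ge d^{-2}$. Hence $\psi(\theta_i^\ast)\ge d^{-2}e^{12\iota}\psi(1/3)$.

Because $\psi$ is log-concave, it is at least $d^{-1}e^{6\iota}\psi(1/3)$ throughout $[\theta_i^\ast,\theta_i^\ast+x_i/2]$. It integrates to one, so
$$\psi(1/3)\le\frac{2d\,e^{-6\iota}}{x_i}\le12d^3r^{-59}\le1.\qquad\square$$
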